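\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.0in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Limits of a Global Newton Method for Vector Fields on Riemannian Manifolds: Line Search Memory and Dense Geodesics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the convergence theory of the nonmonotone Newton method of de Oliveira and Oliveira can be taken. Suppose first that the Newton directions exist and are bounded, and that the field and its first two derivatives are bounded along them. As $\epsilon\to0$, the worst-case number of iterations needed to reach a residual $\epsilon$ has exact order $1/\epsilon$ without memory and $M/\epsilon^2$ with memory $M\ge1$. The construction also shows that, for every $M\geq1$, a regular accumulation point need not be a singularity. We then drop all assumptions on the iterates. On a complete connected manifold of dimension at least two, consider $C^1$ fields with bounded level sets and at least one singularity. The method finds a singularity of a $C^1$-generic such field from almost every starting point if and only if the unit vectors that generate dense geodesics are dense. On all other manifolds it has traps that survive small Lipschitz perturbations.
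\end{abstract}

\section{Introduction}
The problem considered here is to find a singularity of a vector field $X$ on a Riemannian manifold, that is, a point where $X$ vanishes. For smooth fields, a Newton method damped by the Armijo rule was analyzed in \cite{BFFY}; see also \cite{BFF}. For locally Lipschitz fields, a local theory was given in \cite{OF}. De Oliveira and Oliveira \cite{OO} combined it with the nonmonotone line search of \cite{GLL}, which compares a trial point with the worst of the last $M+1$ iterates. We call their algorithm the GNM. Its global convergence theorems \cite[Theorems 19 and 20]{OO} assume that the iterates have a regular accumulation point, and the first one also assumes bounded directions. Both conclude that this point is a singularity. We refer throughout to the arXiv version of June 2020.

Two lines of earlier work suggest what to expect. For gradient-related directions, the known complexity bounds of nonmonotone searches have the same order in the tolerance as those of the Armijo rule \cite{CST,GS}; convergence under weaker conditions on the directions is studied in \cite{Dai}. On the other hand, Newton directions may become unbounded, and in $\R^n$ the iterates can then stall away from any solution \cite{Powell,BMN}. Generic behavior in the $C^1$ sense has been studied for the undamped method on an interval \cite{DS}. We know of no published tight complexity bound for the GNM, and of no published description of the manifolds on which stalling can be robust.

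Our aim is to settle both questions. The results are the following.
\begin{enumerate}
\item \emph{Memory squares the worst-case cost.} For bounded Newton directions, and fields bounded in $C^2$ along them, the worst-case number of iterations has order $1/\epsilon$ if $M=0$ and $M/\epsilon^2$ if $M\ge1$, for small $\epsilon$ (Theorem~\ref{th:cost}).
\item \emph{The theorems of \cite{OO} cited above fail for every $M\ge1$.} There is a smooth planar field for which, from an open set of starting points, bounded full Newton steps accumulate at a regular point that is not a singularity (Theorem~\ref{th:counter}).
\item \emph{The geodesics decide whether assumptions on the iterates are generically needed.} In dimension at least two, suppose that a dense set of unit vectors generates dense geodesics. Then, for a $C^1$-generic field with bounded level sets and a singularity, the GNM converges superlinearly from almost every point. On every other complete connected manifold this is false (Theorem~\ref{th:geo}). Flat tori are of the first kind. Round spheres are of the second kind, and a trap occurs among the absolute value vector fields considered in \cite{OO}.
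\end{enumerate}
Our slow examples prescribe values and derivatives along the iterates, in the spirit of \cite{CGT}. The perturbations behind the third result adapt the idea of Franks' lemma \cite{Franks} and the construction in Alberti's Lusin-type theorem \cite{Alberti}.

Section~\ref{sec:not} fixes the notation and recalls the method. Section~\ref{sec:pre} collects three lemmas. Section~\ref{sec:main} proves the main results, Section~\ref{sec:sphere} gives the example on the sphere, and Section~\ref{sec:con} lists what remains open.

\section{Notations and Definitions}\label{sec:not}
Throughout, $\M$ is a smooth, connected and complete Riemannian manifold without boundary, of dimension $n\ge2$. We write $B_r(p)$ for an open ball, $S\M$ for the unit tangent bundle and $V^*$ for the adjoint of $V$. For a locally Lipschitz field $X$, the set $\partial X(p)$ is the convex hull of the limits of $\nabla X(q)$, transported to $p$, as $q\to p$ through points of differentiability \cite{OF}. It equals $\{\nabla X(p)\}$ when $X$ is $C^1$. The field is \emph{regular} at $p$ if all elements of $\partial X(p)$ are invertible.

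The merit function is $\varphi=\frac12\|X\|^2$. If it is $C^1$, its gradient is $\varphi'(p)=V^*X(p)$ for every $V\in\partial X(p)$. We say that $X$ has \emph{bounded level sets} if all the sets $\{\varphi\le c\}$ are bounded, hence compact. We state the method with the usual memory index $m_k=\min\{k,M\}$, which is one of the choices allowed in \cite{OO}.

\begin{algorithm}[GNM]\rm
Fix $\beta\in(0,1)$, $\sigma\in(0,1/2)$, an integer $M\ge0$ and $p_0\in\M$. For $k=0,1,\dots$:
\begin{description}
\item[Step 1.] Stop if $X(p_k)=0$. Otherwise pick $V_k\in\partial X(p_k)$. Let $v_k$ solve $V_kv=-X(p_k)$ if possible, and let $v_k=-V_k^*X(p_k)$ if not. Stop if $v_k=0$.
\item[Step 2.] Put $R_k=\max\{\varphi(p_j):\max\{0,k-M\}\le j\le k\}$. Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with $\varphi(\exp_{p_k}(\alpha v_k))\le R_k+\sigma\alpha\langle V_k^*X(p_k),v_k\rangle$.
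\item[Step 3.] Put $p_{k+1}=\exp_{p_k}(\alpha_kv_k)$.
\end{description}
\end{algorithm}

When $v_k$ solves the Newton equation, the test in Step 2 reads
\begin{equation}\label{eq:test}
\varphi(\exp_{p_k}(\alpha v_k))\le R_k-2\sigma\alpha\,\varphi(p_k).
\end{equation}
The sequence $\{R_k\}$ is nonincreasing, so $\varphi(p_k)\le\varphi(p_0)$. Moreover, for $\Delta\geq0$,
\begin{equation}\label{eq:window}
\varphi(p_{j+1})\le R_j-\Delta\ \text{ for } k\le j\le k+M\qquad\Longrightarrow\qquad R_{k+M+1}\le R_k-\Delta .
\end{equation}

The next definition makes the hypothesis of bounded directions quantitative.

\begin{definition}
Let $L\ge1$ and let $X$ be $C^2$ with bounded level sets. Iteration $k$ is \emph{$L$-bounded} if $\nabla X(p_k)$ is invertible, $\|v_k\|\le L$, and $\|X\|,\|\nabla X\|,\|\nabla^2X\|\le L$ at $\exp_{p_k}(tv_k)$ for $0\le t\le1$. We denote by $N_M(\epsilon,L)$ the supremum, over all $\M$, $X$ and $p_0$, of the integers $K$ such that every iteration $k<K$ is $L$-bounded and has $\|X(p_k)\|>\epsilon$.
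\end{definition}

For a locally Lipschitz field $Z$, put $\|Z\|_1=\max\{\sup\|Z\|,\operatorname{ess\,sup}\|\nabla Z\|\}$. Let $\mathcal X$ be the set of $C^1$ fields with bounded level sets and at least one singularity, with the distance $\min\{1,\|X-Y\|_1\}$. Bounded level sets are preserved by bounded perturbations, and by compactness a limit of fields in $\mathcal X$ has a singularity. Hence $\mathcal X$ is complete. A property is \emph{generic} if it holds on a countable intersection of open dense subsets of $\mathcal X$.

\begin{definition}
A pair $(X,p_0)\in\mathcal X\times\M$ is \emph{successful} if $\nabla X$ is invertible at every iterate, and the GNM either stops at a singularity or converges superlinearly to one with $\alpha_k=1$ for large $k$.
\end{definition}

We shall use the following condition on the manifold.
\begin{itemize}
\item[\bf G.] The vectors $u$ for which $\{\exp(tu):t\in\R\}$ is dense in $\M$ form a dense subset of $S\M$.
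\end{itemize}

\begin{remark}\rm
Condition {\bf G} holds on flat tori, by Kronecker's theorem. It holds on compact manifolds with ergodic geodesic flow, such as those of negative curvature \cite{Anosov} and the two-sphere with certain metrics \cite{Donnay}. It fails on round spheres and on Hadamard manifolds, where no geodesic is dense. In particular, it is not determined by the topology of $\M$.
\end{remark}

\section{Preliminary Results}\label{sec:pre}
We begin with the standard fact that bounded directions give step sizes bounded away from zero, as long as the residual is not small.

\begin{lemma}\label{le:step}
Let $\varphi$ be $C^1$, let $\Omega\subset\M$ be compact, and let $D,\tau>0$. There is $\bar\alpha\in(0,1]$ such that, if $p\in\Omega$, $\|X(p)\|\ge\tau$, $\|w\|\le D$ and $\langle\varphi'(p),w\rangle\le-\varphi(p)$, then
\[
\varphi(\exp_p(\alpha w))<\varphi(p)-2\sigma\alpha\,\varphi(p),\qquad 0<\alpha\le\bar\alpha .
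\]
\end{lemma}
\begin{proof}
The function $\psi(t,w)=\frac{d}{dt}\varphi(\exp_p(tw))$ is uniformly continuous for $t\in[0,1]$, $p\in\Omega$ and $\|w\|\le D$. Choose $\bar\alpha$ with $|\psi(t,w)-\psi(0,w)|<(1-2\sigma)\tau^2/2$ for $t\le\bar\alpha$, and integrate.
\end{proof}

The second lemma changes the derivative of a field while barely changing its values.

\begin{lemma}\label{le:bump}
Let $q\in\M$, let $E$ be a linear map of $T_q\M$, and let $0<\eta\le1/2$. For all small $r>0$ there is a smooth field $Z$, supported in $B_r(q)$, with
\[
Z(q)=0,\qquad\nabla Z(q)=E,\qquad\sup\|Z\|\le2r\|E\|,\qquad\|Z\|_1\le6\|E\|/\eta .
\]
In normal coordinates, $\nabla Z-E$ tends to zero uniformly on $B_{(1-\eta)r}(q)$ as $r\to0$.
\end{lemma}
\begin{proof}
Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1-\eta]$ and to $0$ near $[1,\infty)$, with $|\chi'|\le2/\eta$. In normal coordinates $y$ at $q$, put $Z=\chi(|y|/r)Ey$. Its coordinate derivative has norm at most $(1+2/\eta)\|E\|$. On $B_r(q)$, the metric tends to the Euclidean one and the Christoffel symbols tend to zero as $r\to0$.
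\end{proof}

The third lemma is the usual local convergence result, in a form that is uniform in the field. Put $\theta=\min\{1/2,\sqrt{1-2\sigma}\}$.

\begin{lemma}\label{le:local}
Let $X\in\mathcal X$ be regular at all its singularities. There is $\tau>0$ with the following property. Suppose that $Y\in\mathcal X$, $\|Y-X\|_1<\tau$, and an iterate of the GNM for $Y$ lies in $\{\|X\|<\tau\}$. From that iterate on, $\nabla Y$ is invertible at the iterates, all step sizes equal $1$, and the sequence stops at or converges superlinearly to a singularity of $Y$.
\end{lemma}
\begin{proof}
Choose $\tau_0,\Lambda>0$ with $\|\nabla X^{-1}\|\le\Lambda/2$ on the compact set $\Omega=\{\|X\|\le\tau_0\}$. Let $\omega_Y(s)$ be the supremum of $\|P^{-1}\nabla Y(q)P-\nabla Y(p)\|$ over geodesic segments of length at most $s$ from a point $p\in\Omega$ to a point $q$, where $P$ is the parallel transport. Choose $\tau\le\min\{\tau_0/3,1/\Lambda\}$ with $\Lambda(2\tau+\omega_X(2\Lambda\tau))\le\theta$.

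The given iterate lies in $\{\|Y\|<2\tau\}\subset\Omega$. At a point $p$ of this set we have $\|\nabla Y(p)^{-1}\|\le\Lambda$. Integrating $\nabla Y$ along the Newton direction $v$ gives
\[
\|Y(\exp_pv)\|\le\omega_Y(\|v\|)\|v\|\le\Lambda\,\omega_Y(\|v\|)\,\|Y(p)\|\le\theta\|Y(p)\|,
\]
because $\omega_Y\le\omega_X+2\tau$. Thus $\alpha=1$ satisfies \eqref{eq:test}, the residuals decrease geometrically, and the step lengths are summable. The limit $p_*$ is a regular singularity of $Y$. Convergence is superlinear because $\omega_Y(\|v_k\|)\to0$ and $\|Y(p)\|$ is comparable to $d(p,p_*)$ near $p_*$.
\end{proof}

\section{Limits of the Global Newton Method}\label{sec:main}
We first treat bounded directions and then allow arbitrary ones.

\subsection{Complexity Analysis for Bounded Directions}
The lower bound for $M\ge1$ rests on a cycle with one large residual followed by $M$ small ones. The decrease that \eqref{eq:test} demands from one large value to the next is governed by the square of the last small residual.

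Let $M\ge1$, and let $g:\R\to\R$ be smooth with $g^2\le\min\{1-2\sigma,1/2\}$ on $[0,1]$. Put $z_i=-i/M$ for $0\le i<M$ and $z_M=1$. Put $\delta_i=0$ for $i<M-1$ and $\delta_{M-1}=3g^2$. Define the $\R^2$-valued functions
\[
e(y)=(1,1+y),\qquad a(y)=g(y)e(y),\qquad b_i(y)=\frac{\delta_i(y)a'(y)-a(y)}{z_{i+1}-z_i}.
\]
Fix a smooth $\chi_0$, supported in $(-1/2,1/2)$ and equal to $1$ near $0$. Fix a smooth $\chi_1$, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[3/4,\infty)$. On $[-2,3]\times[-1,2]$ set
\begin{equation}\label{eq:field}
X(x,y)=\chi_1(x)\,x\,e(y)+\sum_{i=0}^{M-1}\chi_0\big(M(x-z_i)\big)\big[a(y)+(x-z_i)b_i(y)\big].
\end{equation}
Extend $X$ smoothly to $\R^2$ with $X(p)=p$ for large $\|p\|$, so that its level sets are bounded.

\begin{lemma}\label{le:cycle}
Apply the GNM with memory $M$ to \eqref{eq:field}. Suppose that $p_k=(x,y)$, with $1\le x\le2$ and $0<3g(y)^2\le y\le1$. Then the next $M+1$ iterations have invertible derivatives and unit step sizes, and
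\[
p_{k+1+i}=(z_i,y)\quad(0\le i<M),\qquad p_{k+M+1}=\big(1,\,y-3g(y)^2\big).
\]
\end{lemma}
\begin{proof}
Near $p_k$ we have $X=xe(y)$. The Jacobian has columns $e$ and $xe'$, and determinant $x$. The Newton direction is therefore $(-x,0)$, which leads to $(z_0,y)$. At $(z_i,y)$ we have $X=a$. The Jacobian has columns $b_i$ and $a'$, and determinant $-g^2/(z_{i+1}-z_i)\ne0$. By the definition of $b_i$, the Newton direction is $(z_{i+1}-z_i,-\delta_i)$.

It remains to check \eqref{eq:test} with $\alpha=1$. Put $\Phi=\varphi(1,y)\le5/2$. Then $\varphi(p_k)=x^2\Phi$ and $\varphi(z_i,y)=g^2\Phi$. Also $R_j\ge x^2\Phi\ge\Phi$ for $k\le j\le k+M$. The first step is accepted because $g^2\le1-2\sigma$. The next $M-1$ steps are accepted because $(1+2\sigma)g^2\le1$. For the last step, $\partial_s\varphi(1,s)=1+s\ge1$ on $[0,1]$, so
\[
\varphi(1,y-3g^2)\le\Phi-3g^2\le\Phi-2\sigma g^2\Phi.\qedhere
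\]
\end{proof}

We can now determine the worst-case cost.

\begin{theorem}\label{th:cost}
There is an absolute constant $L_0$ such that, for $L\ge L_0$ and some $C=C(L,\beta,\sigma)$,
\[
\frac1{6\epsilon}\le N_0(\epsilon,L)\le\frac C\epsilon,\qquad\qquad
\frac{M+1}{12\,\epsilon^2}\le N_M(\epsilon,L)\le\frac{C(M+1)}{\epsilon^2}\quad(M\ge1).
\]
The lower bound for $M\ge1$ holds for $0<\epsilon\le\min\{M^{-2},\sqrt{1-2\sigma},1/3\}$. The other three bounds hold for $0<\epsilon\le1$.
\end{theorem}
\begin{proof}
Below, $c$ and $C$ denote positive constants that depend only on $L$, $\beta$ and $\sigma$. Put $r_k=\|X(p_k)\|$ and $\varphi_k=r_k^2/2$. For the upper bounds, let the iterations $k<K$ be $L$-bounded with $r_k>\epsilon$.

\emph{Upper bound for $M=0$.} We use the classical estimate for damped Newton steps; compare \cite{BR}. Taylor's formula gives $\|X(\exp_{p_k}(\alpha v_k))\|\le(1-\alpha)r_k+L^3\alpha^2/2$. If $\alpha\le(1-2\sigma)r_k/L^3$, this is at most $(1-(\frac12+\sigma)\alpha)r_k$. Since $(1-(\frac12+\sigma)\alpha)^2\le1-2\sigma\alpha$, such an $\alpha$ is accepted. Hence $\alpha_k\ge cr_k$, and $r_{k+1}\le(1-\sigma\alpha_k)r_k\le r_k-cr_k^2$. It follows that $1/r_k\ge ck$ for $k<K$, so $K\le C/\epsilon$.

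\emph{Upper bound for $M\ge1$.} The function $f(t)=\varphi(\exp_{p_k}(tv_k))$ has $f'(0)=-2\varphi_k$ and $|f''|\le2L^4$ on $[0,1]$. A rejected value $\alpha$ therefore satisfies
\[
L^4\alpha^2>R_k-\varphi_k+2(1-\sigma)\alpha\varphi_k\ge R_k-\varphi_k+\alpha\varphi_k .
\]
As $R_k\le L^2/2$, we obtain $\alpha_k\ge c\max\{\varphi_k,\sqrt{R_k-\varphi_k}\}$, also when $\alpha_k=1$. Separating the cases $\varphi_k\ge R_k/2$ and $\varphi_k<R_k/2$ in \eqref{eq:test} gives
\[
\varphi_{k+1}\le R_k-c\min\big\{R_k^2,\ \epsilon^2\sqrt{R_k}\big\}.
\]
By \eqref{eq:window}, at most $C(M+1)(1+1/s+\sqrt s/\epsilon^2)$ indices $k<K$ have $R_k\in(s/2,s]$. Summing over the values $s=2^{-i}L^2$, $i\geq0$, that exceed $\epsilon^2/2$ gives $K\le C(M+1)/\epsilon^2$.

\emph{Lower bound for $M=0$.} Take the Rosenbrock-type field $X(x,y)=(y-x^2,\epsilon x)$ and $p_0=(2,4)$. Write $p_k=(x_k,y_k)$, $u_k=y_k-x_k^2$ and $s_k=\alpha_kx_k$. The Newton direction is $(-x_k,-u_k-2x_k^2)$, so
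\[
x_{k+1}=x_k-s_k\in[0,2],\qquad u_{k+1}=(1-\alpha_k)u_k-s_k^2 .
\]
Monotonicity gives $|u_k|\le2\epsilon$. Thus all iterations are $L_0$-bounded for an absolute $L_0$. Let $K$ be the first index with $x_K\le1$. For $k<K$ we have $r_k>\epsilon$, so $K$ is finite by the upper bound. We also have $\alpha_k\le s_k$ for $k<K$, and $1\le\sum_{k<K}s_k\le2$. Therefore
\[
\frac1K\le\sum_{k<K}s_k^2=-u_K-\sum_{k<K}\alpha_ku_k\le6\epsilon .
\]

\emph{Lower bound for $M\ge1$.} Take $g\equiv\epsilon$ in \eqref{eq:field} and $p_0=(1,1/2)$. Lemma~\ref{le:cycle} applies $\lfloor1/(6\epsilon^2)\rfloor\ge1/(12\epsilon^2)$ times in succession. All the residuals in these cycles exceed $\epsilon$, and all the steps lie in $[-1,1]\times[0,1]$. There, the $C^2$ norm of the sum in \eqref{eq:field} is at most an absolute multiple of $M^2\epsilon\le1$. Indeed, its terms have disjoint supports, on which $|x-z_i|\le1/M$, while $b_i$ and its derivatives are $O(M\epsilon)$. Hence these iterations are $L_0$-bounded for an absolute $L_0$.
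\end{proof}

Letting $g$ vanish to infinite order gives a single field that is almost as slow at every tolerance. It also contradicts the conclusions of \cite{OO}.

\begin{theorem}\label{th:counter}
Let $M\ge1$, $\beta\in(0,1)$ and $\sigma\in(0,1/2)$. There is a $C^\infty$ field on $\R^2$, with bounded level sets, such that for every $p_0\in(1,2)\times(0,1)$:
\begin{itemize}
\item[(i)] $\nabla X(p_k)$ is invertible, $\|v_k\|\le3$ and $\alpha_k=1$ for all $k$;
\item[(ii)] $p_{(M+1)j}\to p_*=(1,0)$, where $\nabla X(p_*)$ is invertible and $X(p_*)=(1,1)$;
\item[(iii)] $\|X(p_k)\|\ge c/(\sqrt k\,\log k)$ for all $k\ge2$, with $c=c(p_0,\sigma)>0$.
\end{itemize}
\end{theorem}
\begin{proof}
In \eqref{eq:field} take $g(y)=\sqrt{1-2\sigma}\,\exp(-1/y)$ for $y>0$, and $g(y)=0$ otherwise. Then $0<3g(y)^2\le y/2$ on $(0,1]$, so Lemma~\ref{le:cycle} applies indefinitely. This gives (i). For $j\ge1$ we have $p_{(M+1)j}=(1,y_j)$, where $y_{j+1}=y_j-3g(y_j)^2\geq y_j/2$. The limit of $y_j$ is a zero of $g$, so it is $0$. This gives (ii).

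For (iii), put $t_j=\exp(2/y_j)$. Then
\[
\log t_{j+1}-\log t_j=\frac{6g(y_j)^2}{y_jy_{j+1}}\le\frac{3\log^2t_j}{t_j}\le2,
\]
and hence $t_{j+1}\le t_j+12\log^2t_j$. The derivative of $t/\log^2t$ is at most $1/\log^2t$, so $t_j/\log^2t_j$ grows by at most $12$ per cycle. Thus $t_j=O(j\log^2j)$. Finally, $\|X(p_k)\|\ge g(y_k)=\sqrt{(1-2\sigma)/t_k}$.
\end{proof}

\begin{remark}\rm
This field satisfies all the hypotheses of \cite[Theorem 19]{OO}. Being smooth and regular at $p_*$, it also satisfies assumption A1 of \cite[Theorem 20]{OO} with any $\mu<1$. Yet $p_*$ is not a singularity. The gap lies in the appeal to \cite{GLL}, whose argument needs $\alpha_k\langle\varphi'(p_k),v_k\rangle\to0$ along a subsequence to imply $\alpha_k\|v_k\|\to0$ along it. Bounded Newton directions do not guarantee this.

A weaker statement survives for locally Lipschitz fields with $\varphi\in C^1$ and bounded level sets. If the sequence is infinite and the $v_k$ are bounded solutions of the Newton equations, then Lemma~\ref{le:step} and \eqref{eq:window} give $\liminf\|X(p_k)\|=0$. So \emph{some} accumulation point is a singularity.
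\end{remark}

\subsection{Global Convergence Analysis for Arbitrary Directions}
We now assume nothing about the directions or the accumulation points. Where $\nabla X$ is almost singular, the Newton direction can be very long, and the line search samples a long geodesic. The next theorem says exactly when this generically rescues the method.

\begin{theorem}\label{th:geo}
The following alternative holds.
\begin{itemize}
\item[(i)] Suppose that $\M$ satisfies {\bf G}, and fix $\beta$, $\sigma$ and $M\geq 0$. For a generic $X\in\mathcal X$, the pair $(X,p_0)$ is successful for all $p_0$ in an open set whose complement has measure zero.
\item[(ii)] Suppose that $\M$ does not satisfy {\bf G}. There are a smooth $X\in\mathcal X$, a nonempty open set $W$ and $\epsilon>0$ with the following property. Every locally Lipschitz $Y$ with $\|Y-X\|_1<\epsilon$ has a singularity, but the GNM for $Y$, started in $W$, has $\|Y(p_k)\|\ge1/2$ at every iterate. This holds for all $\beta$, $\sigma$, $M$ and all choices in Step 1.
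\end{itemize}
In particular, the conclusion of (i) holds if and only if $\M$ satisfies {\bf G}.
\end{theorem}

We start with a criterion for a trap, which will be used again in Section~\ref{sec:sphere}.

\begin{lemma}\label{le:trap}
Let $X$ be locally Lipschitz with bounded level sets, and $C^1$ near $q$. Suppose that $c=\|X(q)\|>0$ and that $\ker\nabla X(q)$ is spanned by a unit vector $\xi$. Let $U\subset S\M$ be a neighborhood of $\xi$, and let $F$ be the closure of $\{\exp(tu):u\in U,\ t\in\R\}$. Assume that $\|X\|>c$ on $F\setminus\{q\}$. Then there are $\epsilon>0$ and an open set $W\ni q$ such that, if $\|Y-X\|_1<\epsilon$ and $p_0\in W$, every iterate of the GNM for $Y$ has $\|Y(p_k)\|\ge c/2$. Neither $\epsilon$ nor $W$ depends on the parameters or choices of the method.
\end{lemma}
\begin{proof}
The set $F$ is a neighborhood of $q$. Hence $q$ is a local minimizer of $\|X\|$, and $\nabla X(q)^*X(q)=0$. Choose $\kappa>0$ so small that $B_{2\kappa}(q)\subset F$, that $X$ is $C^1$ on this ball, and that
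\begin{equation}\label{eq:cone}
p\in B_\kappa(q),\quad\|u\|=1,\quad\|\nabla X(p)u\|\le\kappa+2\kappa/c\qquad\Longrightarrow\qquad u\in U\cup(-U).
\end{equation}
This is possible by compactness, since $\pm\xi$ are the only unit vectors in $\ker\nabla X(q)$. For $p\in B_\kappa(q)$, every $V\in\partial Y(p)$ satisfies $\|V-\nabla X(p)\|\le\|Y-X\|_1$. So there are $r,\epsilon_1\in(0,\kappa]$ such that
\[
\|Y(p)\|\ge c/2,\qquad\|V^*Y(p)\|\le\kappa,
\]
whenever $p\in B_r(q)$, $\|Y-X\|_1<\epsilon_1$ and $V\in\partial Y(p)$.

We claim that every trial point generated from such a $p$ lies in $F$. If $v=-V^*Y(p)$, the trial points lie in $B_{2\kappa}(q)$. If $Vv=-Y(p)$, then $\|Y(p)\|^2=-\langle V^*Y(p),v\rangle\le\kappa\|v\|$. Thus $u=v/\|v\|$ satisfies $\|Vu\|=\|Y(p)\|/\|v\|\le2\kappa/c$, and \eqref{eq:cone} proves the claim.

Since the level sets are compact, there is $\gamma>0$ with $\|X\|\ge c+3\gamma$ on $F\setminus B_r(q)$. Put $\epsilon=\min\{\epsilon_1,\gamma\}$ and $W=\{p\in B_r(q):\|X(p)\|<c+\gamma\}$. Then $\|Y(p_k)\|\le\|Y(p_0)\|<c+2\gamma$, whereas $\|Y\|>c+2\gamma$ on $F\setminus B_r(q)$. By induction, all iterates stay in $B_r(q)$.
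\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:geo}(ii)]
For a nonempty open $H\subset\M$, the unit vectors whose geodesics meet $H$ form an open set. If this set were dense for every $H$ in a countable base, Baire's theorem would give {\bf G}. So there are nonempty open sets $U\subset S\M$ and $H\subset\M$ such that no geodesic generated by $U$ meets $H$. Fix $\xi\in U$, with base point $q$. The set $F$ of Lemma~\ref{le:trap} is a neighborhood of $q$ disjoint from $H$.

We use standard facts from differential topology \cite{Hirsch}. There is a smooth field $Z$ with finitely many singularities, all regular; if $\M$ is not compact, there is even one with none. After creating a pair of regular singularities in a chart, we may assume that $Z$ has at least one. Since $\M$ is connected, a diffeomorphism moves them all into $H$. By Lemma~\ref{le:bump} with a small radius, we can also arrange, without creating singularities, that $\nabla Z(q)$ has kernel $\R\xi$ and range $Z(q)^\perp$.

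Let $f\ge1$ be a smooth proper function that equals $1$ only at $q$. Put $X=hZ$, where $h>0$ is smooth and equals $f/\|Z\|$ outside $H$. Both $f$ and $\|Z\|$ are stationary at $q$, so $\nabla X(q)=h(q)\nabla Z(q)$. We may take $H$ bounded, and then $X$ has bounded level sets. Since $\|X\|=f$ on $F$, Lemma~\ref{le:trap} applies with $c=1$. A regular singularity of $X$ has local degree $\pm1$, so $Y$ has a singularity once $\epsilon$ is small.
\end{proof}

We turn to part (i). Call $X\in\mathcal X$ \emph{nondegenerate} if it is smooth, regular at its singularities, and regular almost everywhere. Such fields are dense in $\mathcal X$. Indeed, Lemma~\ref{le:bump} makes one singularity regular, so that it persists under further small perturbations. Smooth approximation and the jet transversality theorem \cite{Hirsch} then make $X$ transverse to the zero section and $\nabla X$ transverse to the sets of linear maps of each fixed rank. For a nondegenerate field, $\varphi'\ne0$ almost everywhere, so every set $\{\varphi=c\}$ has empty interior.

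Fix a nondegenerate $X$, the number $\tau$ of Lemma~\ref{le:local}, and $\epsilon>0$, $\eta\in(0,1/2)$. We first build finite sequences that follow the GNM up to a small backward error in the Newton equation.

\begin{definition}
A \emph{chain} consists of vertices $p_0,\dots,p_k$ and, for $j<k$, vectors $w_j\in T_{p_j}\M$ and numbers $\alpha_j\in\{1,\beta,\beta^2,\dots\}$, such that:
\begin{itemize}
\item[(a)] $X(p_j)\ne0$ and $\|X(p_j)+\nabla X(p_j)w_j\|<\epsilon\|w_j\|$, with $\eta\epsilon$ in place of $\epsilon$ when $j=0$;
\item[(b)] $p_{j+1}=\exp_{p_j}(\alpha_jw_j)$, and the differential of $\exp_{p_j}$ is invertible at $\alpha_jw_j$;
\item[(c)] $\varphi(\exp_{p_j}(\alpha w_j))-R_j+2\sigma\alpha\varphi(p_j)$ is negative for $\alpha=\alpha_j$ and positive for all larger $\alpha\in\{1,\beta,\beta^2,\dots\}$. Here $R_j$ is computed from the vertices as in Step 2.
\end{itemize}
\end{definition}

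By (b) and the inverse function theorem, $w_j$ is locally a smooth function of $(p_j,p_{j+1})$. The inequalities are strict and finite in number. Consequently, \emph{the vertices of a chain can be moved independently in small neighborhoods}, keeping the numbers $\alpha_j$.

\begin{lemma}\label{le:chain}
Suppose that $\M$ satisfies {\bf G}. If $X(p_0)\ne0$ and $\nabla X(p_0)$ is invertible, there is a chain with $k\ge1$ that starts at $p_0$ and ends in $\{\|X\|<\tau\}$.
\end{lemma}
\begin{proof}
We first show that a chain can be extended if $X(p_k)\ne0$ and $\nabla X(p_k)$ is invertible. Let $v$ be the Newton direction at $p_k$. Every $w$ close to $v$ satisfies (a), $\|w\|\le\|v\|+1$ and $\langle\varphi'(p_k),w\rangle\le-\varphi(p_k)$. Conjugate points are isolated along each geodesic, so $\exp_{p_k}$ is a local diffeomorphism on an open dense set. The sets $\{\varphi=c\}$ have empty interior. Hence, for each $\alpha=\beta^i$, the vectors $w$ for which $\alpha w$ is a critical point of $\exp_{p_k}$, or the expression in (c) vanishes, form a nowhere dense set. Choose $w$ outside all these sets. Backtracking along $w$ ends by Lemma~\ref{le:step}, and it extends the chain.

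Extend once from $p_0$. Continue as long as $\|X(p_k)\|\ge\tau$ and $\|\nabla X(p_k)u\|\ge\epsilon/2$ for all unit vectors $u$. The vertices stay in the compact set $\{\varphi\le\varphi(p_0)\}$, and the vectors after the first have norm at most $2\|X(p_0)\|/\epsilon+1$. By Lemma~\ref{le:step} and \eqref{eq:window}, $R_k$ falls by a fixed amount every $M+1$ steps, so the process stops. If $\|X(p_k)\|<\tau$, we are done.

Otherwise, $\|\nabla X(p_k)u\|<\epsilon/2$ for some unit $u$. Let $O$ be an open neighborhood of $p_k$ in which the last vertex can be moved and $\|X\|>\tau/2$. The unit vectors $u$ at points $p\in O$ with $\|\nabla X(p)u\|<\epsilon/2$ form a nonempty open set. By {\bf G}, one of them generates a dense geodesic. Move the last vertex to its base point $p$.

Since $n\ge2$, bounded pieces of this geodesic are nowhere dense. The open set $\{\|X\|<\theta\tau/2\}$ is nonempty. After replacing $u$ by $-u$ if necessary, it therefore contains $\exp_p(tu)$ for some $t>2\|X(p)\|/\epsilon$. The vector $w=tu$ satisfies (a). It satisfies (c) with step size $1$, because $\varphi(\exp_pw)<\theta^2\varphi(p)\le(1-2\sigma)\varphi(p)$. A slight change of $w$ gives (b), and completes the chain.
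\end{proof}

It remains to turn chains into true sequences of one nearby field, for most starting points at once.

\begin{proof}[Proof of Theorem~\ref{th:geo}(i)]
Let $\mathcal S$ be the interior of the set of successful pairs, and put $\mathcal S_X=\{p:(X,p)\in\mathcal S\}$. For a compact $K\subset\M$ and $\gamma>0$, consider
\[
\mathcal O(K,\gamma)=\{X\in\mathcal X:\vol(K\setminus\mathcal S_X)<\gamma\}.
\]
This set is open, because volume is inner regular and a compact subset of $\mathcal S_X$ lies in $\mathcal S_Y$ for all $Y$ near $X$. It suffices to prove that it is dense, and then to intersect over an exhaustion of $\M$ and $\gamma=1,1/2,1/3,\dots$.

Fix $X$, $\tau$, $\epsilon$ and $\eta$ as above, with $12\epsilon<\tau$. Choose a compact $K'\subset K$, with $\vol(K\setminus K')<\eta$, on which $X\ne0$ and $\nabla X$ is invertible. If $w\in T_p\M$ satisfies (a), put
\[
A_w=\nabla X(p)-\big(X(p)+\nabla X(p)w\big)\frac{\langle w,\cdot\rangle}{\|w\|^2}.
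\]
Then $A_ww=-X(p)\neq0$ and $\|A_w-\nabla X(p)\|<\epsilon$; for the first vector of a chain, the bound is $\eta\epsilon$. A slight change on $w^\perp$ makes $A_w$ invertible and preserves these properties.

\emph{Reduction to finitely many tails.} Call $(p_1,\dots,p_k)$ the tail of a chain. Apply Lemma~\ref{le:chain} at every point of $K'$. Since vertices can be moved independently, $K'$ is a finite union of compact sets $K_i$ such that all points of $K_i$ start chains with one common tail ending in $\{\|X\|<\tau\}$. These chains depend continuously on the starting point in $K_i$. Moving the tails slightly, we may assume that all the vertices of all the tails are distinct. We obtain a compact family of chains. Let $\mathcal W\subset T\M$ be the compact set of their first vectors.

\emph{Realizing the tails.} Each nonfinal tail vertex $q$ carries a single vector $w$. Add to $X$ the field of Lemma~\ref{le:bump} at $q$, with $E=A_w-\nabla X(q)$ and parameter $1/2$. Call the resulting field $Y_1$. Its Newton direction at $q$ is exactly $w$. Choose the radii so small that the closed balls are disjoint and contain no singularity of $X$, and that their union $N$ has volume less than $\eta$. For small radii, (c) also holds with the merit function of $Y_1$ for the whole compact family, since $\sup\|Y_1-X\|$ tends to zero with the radii.

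Fix a distance on $T\M$ that induces its topology. There is $\kappa>0$ such that $(Y,p')$ is successful whenever
\begin{equation}\label{eq:stable}
\begin{gathered}
\|Y-X\|_1<\tau,\qquad\sup_{\M}\|Y-Y_1\|<\kappa,\qquad\sup_N\|\nabla Y-\nabla Y_1\|<\kappa,\\
\nabla Y(p')\text{ is invertible},\qquad\operatorname{dist}\big(-\nabla Y(p')^{-1}Y(p'),\mathcal W\big)<\kappa .
\end{gathered}
\end{equation}
Indeed, near each nonfinal tail vertex, the Newton direction depends continuously on the point and on the value and derivative of $Y$ there. The test \eqref{eq:test} involves only that direction and values of $Y$, and the inequalities (c) hold with a uniform margin. By induction over the boundedly many steps, for small $\kappa$ the GNM selects the step sizes of one of the chains and stays close to its vertices. It thus enters $\{\|X\|<\tau\}$, and Lemma~\ref{le:local} applies. The conditions \eqref{eq:stable} are open, so they imply $(Y,p')\in\mathcal S$.

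\emph{Realizing the first steps.} For $p\in K'\setminus N$, take $w\in\mathcal W$ based at $p$. Consider the field of Lemma~\ref{le:bump} at $p$, with $E=A_w-\nabla X(p)$ and parameter $\eta$. Its norm $\|\cdot\|_1$ is at most $6\epsilon$. For all sufficiently small $r<1$, the following hold:
\begin{itemize}
\item the closure of $B_r(p)$ avoids $N$ and the singularities of $X$;
\item the added field has supremum norm less than $\kappa$;
\item after adding it to $Y_1$, the second line of \eqref{eq:stable} holds for all $p'\in B_{(1-\eta)r}(p)$;
\item $\vol\big(B_r(p)\setminus B_{(1-\eta)r}(p)\big)\le2n\eta\vol B_r(p)$.
\end{itemize}
By Vitali's covering theorem, finitely many disjoint balls of this kind cover $K'\setminus N$ up to volume $\eta$. Add the corresponding fields to $Y_1$, and call the result $Y$. All the supports are disjoint and avoid the singularities of $X$. Hence $Y\in\mathcal X$ and $\|Y-X\|_1\le12\epsilon<\tau$. By \eqref{eq:stable}, the inner balls lie in $\mathcal S_Y$. Therefore
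\[
\vol(K\setminus\mathcal S_Y)\le3\eta+2n\eta\,\vol\{p:d(p,K)\le1\}.
\]
This is less than $\gamma$ for small $\eta$. Since $\epsilon$ is arbitrarily small, $\mathcal O(K,\gamma)$ is dense.
\end{proof}

\section{An Example on the Sphere}\label{sec:sphere}
The experiments of \cite{OO} concern absolute value vector fields on the round sphere,
\[
X(p)=(I-pp^T)(Ap-|p|-b),\qquad\|A^{-1}\|<1/3,
\]
where $|p|$ is taken componentwise. We show that this class contains a robust trap.

On $\mathbb S^2$, complete $q=(1,1,1)/\sqrt3$ to an orthonormal basis $q,\xi,\zeta$ of $\R^3$, and put
\[
Aq=12\xi,\qquad A\xi=-12q,\qquad A\zeta=12\zeta,\qquad b=6\xi .
\]
Then $\|A^{-1}\|=1/12$. Like every continuous field on $\mathbb S^2$, the field $X$ has a singularity. Let $X_0(p)=(I-pp^T)(Ap-b)$, and write $p=xq+y\xi+z\zeta$. A direct computation gives
\[
\|X_0(p)\|^2=144\big[\tfrac54-x-(z^2-y/2)^2\big].
\]
We have $\|X-X_0\|\le1$ everywhere. If $x>\sqrt{2/3}$, all the standard coordinates of $p$ are positive, so $|p|=p$ and $X(p)=X_0(p)$.

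Near $q$, the bracket equals $\frac14+\frac14y^2+\frac12z^2+O((|y|+|z|)^3)$. So $q$ is a strict local minimizer of $\|X\|$, with $\|X(q)\|=6$. Moreover, $\nabla X(q)\xi=0$ and $\nabla X(q)\zeta=12\zeta$. The geodesic generated by $\xi$ is the great circle $z=0$, on which $\|X_0\|=12-6x$. On this circle, $\|X\|>6$ for $\sqrt{2/3}<x<1$, and $\|X\|\ge11-6\sqrt{2/3}>6$ for $x\le\sqrt{2/3}$.

By compactness, $\|X\|>6$ on a closed band around this circle, except at $q$. The band contains the geodesics generated by all unit vectors near $\xi$. Lemma~\ref{le:trap} now gives a neighborhood of $(A,b)$ and an open set of starting points for which every iterate has residual at least $3$, whatever $\beta$, $\sigma$ and $M$ are.

\section{Conclusions}\label{sec:con}
For bounded Newton directions and $C^2$-bounded fields, any positive memory raises the worst-case cost of the GNM from order $1/\epsilon$ to order $M/\epsilon^2$. It also permits regular accumulation points that are not singularities. Without assumptions on the iterates, generic convergence in $\mathcal X$ from almost every point is equivalent to condition {\bf G}. The negative half of this equivalence persists for smooth fields in finer topologies. The positive half is proved only for the $C^1$ topology, and it gives no bound on the number of iterations before the superlinear phase. We do not know whether {\bf G} alone is sufficient in the $C^r$ topology for $r\ge2$.

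\end{document}
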